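# The Price of Independent Factors in Satisficing Project Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall, Long, Qi and Sim select projects by maximizing the entropic satisficing measure. Their algorithm requires returns that are affine in independent factors. We determine how far this representation extends to general joint distributions with finite support. An approximating model may use any number of bounded, individually ambiguous factors. It has no project interactions, and it must never overstate the satisficing measure. Its *distortion* is the factor by which it forces the decision maker to widen the margin between mean and target and to reduce the satisficing measure.

For $n$ projects and unrestricted targets, the worst-case distortion of the best model is at least $2^{n-3}$ and at most $O(2^n n^2\log n)$. It remains exponential when returns follow a factor model conditionally on one binary event. For distributions with skewness ratio at most $\kappa$, it is $\min\{\kappa,2^n\}$ up to polynomial factors in $n$. When accuracy is required only where the product of margin and satisficing measure is at most $L$, the worst case over all $n$ is $(1+o(1))L/\ln L$. For symmetric returns it is exactly $\operatorname{arcosh}(e^L)/\operatorname{arcosh}(1+L)$.

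*Key words and phrases:* project selection; satisficing; factor models; skewness; lower bounds.

## 1 Introduction

Projects tend to succeed and fail together, so a selection model must describe how their returns depend on one another. Hall et al. (2009, 2015) write each return as an affine function of independent factors, whose distributions may be ambiguous. Their criterion is the entropic satisficing measure of Brown and Sim (2009), a target-based version of the reciprocal of the riskiness index of Aumann and Serrano (2008). Independence splits the certainty equivalent into one term per factor, and their cutting plane algorithm works on these terms separately. Nemirovski and Shapiro (2006) and Chen et al. (2007) use the same representation for chance constraints.

A manager's information need not have this form. It may be a list of scenarios, or one factor model for normal times and another for a crisis. Since neither the number of factors nor their distributions are prescribed, one may hope that a rich enough factor model approximates any such description. The method of Hall et al. would then extend to arbitrary dependence. This paper establishes the limits of that extension.

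Agrawal et al. (2012) bound the cost of replacing a joint distribution by the product of its marginals. There the replacement is prescribed. Our lower bounds apply to every affine image of every bounded product distribution.

Devanur et al. (2013) approximate nonnegative submodular functions that vanish on the empty and full sets by directed cut functions, with the tight ratio $n^2/4$. Directed cut functions are sums of positive parts of linear functions, as is the worst-case shortfall of a factor model. General shortfall functions are not submodular, and we find an exponential ratio.

Johnson et al. (1985) prove that the best constant in Rosenthal's inequality, which compares independent and disjointly supported summands, has order $p/\ln p$. Figiel et al. (1997) give sharp forms for symmetric summands, in which Poisson laws are extremal. Our rate $L/\ln L$ has the same source, and the Poisson approximation we use is classical. The new point is that no other choice of factors and loadings does better in the worst case.

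We obtain two groups of results. When all targets matter, the worst-case distortion is $2^n$ up to polynomial factors, and skewness determines how much of it can occur. When targets have bounded level, the distortion is bounded independently of $n$, and we find its exact worst-case value for symmetric returns. We know of no earlier bounds on the best factor model in either setting.

Section 2 defines distortion. Section 3 gives the exponential lower bound, and Section 4 a construction that nearly matches it. Section 5 treats targets of bounded level. Section 6 concludes.

## 2 Factor Models for Project Selection

A portfolio is a vector $s\in\{0,1\}^n$. For a bounded return $\tilde v$ with distribution in a family $\mathbb F$, and for $\alpha>0$, let
$$C_\alpha(\tilde v)=-\frac1\alpha\ln\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\,e^{-\alpha\tilde v},\qquad \rho_\tau(\tilde v)=\sup\{\alpha>0:C_\alpha(\tilde v)\ge\tau\},$$
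where $\sup\emptyset=0$. Since $C_\alpha$ is continuous and nonincreasing in $\alpha$, we have $\rho_\tau(\tilde v)\ge\alpha$ if and only if $C_\alpha(\tilde v)\ge\tau$.

**Definition 1** A *scenario model* is a random vector $\tilde r\in\mathbb R^n$ with a known, finitely supported distribution. We write $\mu=\mathbb E\tilde r$ and $Y=\mu-\tilde r$. A *factor model* is a vector
$$\tilde f=a_0-\sum_{k=1}^K a_k\tilde z_k,\qquad a_0,\dots,a_K\in\mathbb R^n,$$
where the $\tilde z_k$ are independent. The law of each $\tilde z_k$ ranges, separately from the others, over a nonempty family $\mathbb F_k$ of laws on a bounded interval.

This is the uncertainty model of Hall et al. without interactions. We judge it by the satisficing measures that it reports.

**Definition 2** A factor model is *safe* for $\tilde r$ if $\rho_\tau(\tilde f's)\le\rho_\tau(\tilde r's)$ for all $s$ and $\tau$. It has *distortion* $D\ge1$ *up to level* $L\in(0,\infty]$ if
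$$\rho_{\mu's-\delta}(\tilde r's)\ge\alpha\quad\Longrightarrow\quad\rho_{\mu's-D\delta}(\tilde f's)\ge\alpha/D$$
for all $s$, $\alpha>0$ and $\delta\ge0$ with $\alpha\delta\le L$. If no level is mentioned, then $L=\infty$.

Thus distortion $D$ means that the model is no more pessimistic than multiplying every true deviation from the mean by $D$. Define
$$\Lambda_s(\alpha)=\ln\mathbb E e^{\alpha Y's},\qquad \Phi_s(\alpha)=\alpha\big(\mu's-C_\alpha(\tilde f's)\big).$$
The two sides of the implication read $\Lambda_s(\alpha)\le\alpha\delta$ and $\Phi_s(\alpha/D)\le\alpha\delta$. Hence safety and distortion $D$ are equivalent, respectively, to
$$\Lambda_s(\alpha)\le\Phi_s(\alpha)\ \text{ for all } s,\alpha,\qquad\quad \Phi_s(\alpha/D)\le\Lambda_s(\alpha)\ \text{ whenever }\Lambda_s(\alpha)\le L. \tag{1}$$

For a finitely supported variable $V$ with mean zero, let
$$H_V(q)=\max\{\mathbb E(\zeta V):0\le\zeta\le1,\ \mathbb E\zeta=q\},\qquad q\in[0,1].$$
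This is the integral of the upper $q$ fraction of the quantiles of $V$. It is concave and piecewise linear, vanishes at $0$ and $1$, and satisfies $H_{-V}(q)=H_V(1-q)$ and $H_{V+W}\le H_V+H_W$.

We write $V\preceq W$ if $\mathbb Eg(V)\le\mathbb Eg(W)$ for all convex $g$. For mean zero variables, this holds if and only if $H_V\le H_W$ (Shaked and Shanthikumar 2007, Theorem 3.A.5). By Jensen's inequality, $V\preceq W$ whenever $V$ is a conditional expectation of $W$. We abbreviate $H_{Y's}$ to $H_s$.

**Definition 3** The *skewness ratio* of $\tilde r$ is the least $\kappa\ge1$ such that $-Y's\preceq\kappa Y's$ for all $s$. We call $\tilde r$ *symmetric* if $\kappa=1$, that is, if every $Y's$ has a symmetric law.

The next lemma gives the structure used in our lower bounds. Let $w_k$ be the length of the smallest interval that supports every law in $\mathbb F_k$, and let
$$m_k(u)=\sup_{\mathbb F_k}u\,\mathbb E\tilde z_k,\qquad \varphi_k(u)=\sup_{\mathbb F_k}\ln\mathbb Ee^{u\tilde z_k}-m_k(u).$$
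Jensen's inequality and Hoeffding's lemma give $0\le\varphi_k(u)\le w_k^2u^2/8$.

**Lemma 1** *Suppose that $\tilde f$ is safe and has finite distortion up to some level. Then:*

*(a) $\Phi_s(\alpha)=\sum_k\varphi_k(\alpha a_k's)$.*

*(b) For each $k$, either all laws in $\mathbb F_k$ have the same mean, or $a_k$ has no two entries of opposite sign.*

*(c) There are finitely many vectors $b_j$ such that, for all $s$,*
$$\hat h(s):=\lim_{\alpha\to\infty}\Phi_s(\alpha)/\alpha=\sum_j(b_j's)^+.$$

Proof. By independence, as in Lemma 2 of Hall et al. (2009),
$$\Phi_s(\alpha)=\alpha c_s+\sum_k\varphi_k(\alpha a_k's),\qquad c_s=(\mu-a_0)'s+\sum_km_k(a_k's).$$
As $\alpha\downarrow0$, both $\Lambda_s(\alpha)$ and the sum of the $\varphi_k$ are $O(\alpha^2)$. Therefore (1) forces $c_s=0$, which proves (a).

Apply $c_s=0$ to the unit vectors and to their sum. Each $m_k$ is subadditive, so $m_k(\sum_ia_{ki})=\sum_im_k(a_{ki})$ for each $k$. If the means in $\mathbb F_k$ differ, then $m_k$ has a kink at zero, and this equality excludes entries of opposite sign. This proves (b).

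Finally, $\varphi_k(\alpha u)/\alpha$ is bounded and nondecreasing in $\alpha$. Its limit is nonnegative and positively homogeneous in $u$. It therefore equals $c_k^+u^++c_k^-(-u)^+$ with $c_k^\pm\ge0$, which proves (c). □

## 3 Lower Bound for Unrestricted Targets

The following example has a normal regime and a crisis regime.

**Example 1** Let $\mathcal C\subseteq\{0,1\}^m$ be a set of $M$ vertices of the cube, no two of them adjacent. There are $m+2$ projects, numbered $0,\dots,m+1$. With probability $1-\varepsilon$, all returns are zero. With probability $\varepsilon$ there is a crisis, whose type $\sigma$ is uniform on $\mathcal C$, and the returns are
$$r_0=\sum_{i=1}^m\sigma_i,\qquad r_i=1-2\sigma_i\quad(1\le i\le m),\qquad r_{m+1}=-1.$$

We show that a factor model must account for the $M$ crisis types with essentially separate factors. All of these harm project $m+1$, and being independent, they can all be adverse at once. The cube argument adapts the one by which Jeroslow (1975) shows that parity needs exponentially many linear inequalities.

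**Lemma 2** *If a safe factor model for Example 1 has distortion $D$, then*
$$\frac1D\le\frac1M+\frac{m(m+1)\varepsilon}{1-\varepsilon}.$$

Proof. Let $h(s)=\lim_{\alpha\to\infty}\Lambda_s(\alpha)/\alpha$. This is the mean return of $s$ minus its smallest return. By (1), $h\le\hat h\le Dh$.

For $y\in\{0,1\}^m$, define the portfolios $t_y=(1,y,0)$ and $s_y=t_y+e$, where $e$ selects only project $m+1$. In a crisis, $t_y$ returns the Hamming distance $d(\sigma,y)$, and $s_y$ returns $d(\sigma,y)-1$. Consequently,
$$h(e)=1-\varepsilon,\qquad h(t_y)\le m\varepsilon,\qquad h(s_y)\ge1-\varepsilon\ \ (y\in\mathcal C),\qquad h(s_y)\le m\varepsilon\ \ (y\notin\mathcal C).$$

Write $x\sim y$ for adjacent vertices. We claim that every vector $b$ satisfies
$$\sum_{y\in\mathcal C}(b's_y)^+\le(b'e)^++\sum_{y\in\mathcal C}\Big((b't_y)^++\sum_{x\sim y}(b's_x)^+\Big). \tag{2}$$
Indeed, the affine function $y\mapsto b's_y$ has at most one strict local maximum on the cube. At that vertex, use $(b's_y)^+\le(b'e)^++(b't_y)^+$. Every other vertex $y$ has a neighbor $x$ with $b's_y\le b's_x$.

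Sum (2) over the vectors $b_j$ of Lemma 1(c), and use $h\le\hat h\le Dh$. Since neighbors of vertices in $\mathcal C$ lie outside $\mathcal C$, we obtain
$$M(1-\varepsilon)\le D\big(1-\varepsilon+M(m+1)m\varepsilon\big).\qquad\square$$

**Theorem 1** *Let $n\ge4$.*

*(a) For every $D<2^{n-3}$, some scenario model with $n$ projects has no safe factor model of distortion $D$.*

*(b) For even $n$ and $D<2^{n/2-1}$, such a model can be chosen so that, conditionally on either value of one binary variable, it is a factor model without ambiguity.*

*(c) For every $\kappa\ge5$, some scenario model with $n$ projects and skewness ratio at most $\kappa$ forces every safe factor model to have distortion at least $\min\{2^{n-5},\kappa/(10n^2)\}$.*

Proof. For (a), take $m=n-2$, let $\mathcal C$ consist of the $2^{m-1}$ vectors of even weight, and choose $\varepsilon$ small in Lemma 2.

For (b), take instead $\mathcal C=\{\sigma:\sigma_{2i-1}=\sigma_{2i}\text{ for all }i\}$, so that $M=2^{m/2}$. In a crisis, the returns are affine in $m/2$ independent fair coins. Otherwise they are constant.

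For (c), let $m\in\{n-3,n-2\}$ be even, adding a project with zero return if necessary. Use the vectors of even weight, and $\varepsilon=2/(\kappa-1)\le1/2$. Lemma 2 gives $1/D\le2^{4-n}+5n^2/\kappa$, which implies the stated bound.

It remains to check the skewness ratio. Let $B$ indicate a crisis. Since $\mathcal C$ is closed under complementation, $Y's=c(B-\varepsilon)+BS$, where $c$ is a constant and $S$ is symmetric and independent of $B$. Thus $-Y's$ has the law of $Y's-2V$, where $V=c(B-\varepsilon)=\mathbb E(Y's\mid B)$. From
$$H_{B-\varepsilon}(q)=\min\{(1-\varepsilon)q,\ \varepsilon(1-q)\}$$
we obtain $H_{-V}\le H_V/\varepsilon\le H_s/\varepsilon$. Hence $H_{-Y's}\le(1+2/\varepsilon)H_s=\kappa H_s$. □

**Remark 1** In Section 4 of Hall et al. (2009), each factor draws its own scenario. Part (b) shows what can happen if the factors share a single draw between two scenarios. The obstruction concerns targets at or near the smallest return of a portfolio. Section 5 shows that moderate targets behave differently.

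## 4 Construction of a Factor Model

We now match Theorem 1(a) and (c) up to polynomial factors. The construction works in convex order, so it applies to every concave utility function.

**Theorem 2** *Let $\tilde r$ be a scenario model with $n\ge2$ projects and skewness ratio $\kappa$. There is a factor model with known two-point factors such that*
$$Y's\ \preceq\ (\mu-\tilde f)'s\ \preceq\ D\,Y's\quad\text{for all }s, \tag{3}$$
*where $D=O(\min\{2^nn^2\log n,\ \kappa n^6\log^3n\})$. In particular, this model is safe and has distortion $D$.*

The bound does not depend on the number of scenarios. The difficulty is that returns and probabilities can span arbitrarily many scales, and the factors introduced at different scales add up. We control this by choosing loadings whose value on a portfolio is either zero or comparable to their norm.

Let $\Delta=n^{n/2+1}$. Call $u$ *elementary* if it is a positive multiple of a nonzero integer vector of $\ell_1$-norm at most $\Delta$. A *size* of $u$ is a number $w>0$ such that every nonzero $|u's|$ lies in $[w/\Delta,w\Delta]$. For elementary $u$, both $\|u\|_1$ and every nonzero $|u's|$ are sizes. The next lemma is a conformal decomposition in the sense of Rockafellar (1969).

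**Lemma 3** *Every nonzero $x\in\mathbb R^n$ is a sum of at most $n$ elementary vectors $u$, each having $u's$ between $0$ and $x's$ for all portfolios $s$.*

Proof. Consider the cone of vectors $u$ with $u's\ge0$ whenever $x's\ge0$, and $u's\le0$ whenever $x's\le0$. It contains $x$, and it is pointed because the unit vectors are portfolios. By Carathéodory's theorem, $x$ is a sum of at most $n$ vectors on extreme rays. The signs of these summands agree on every portfolio, which gives the stated range.

Each extreme ray solves $n-1$ independent equations with coefficients in $\{0,1\}$. By Cramer's rule and Hadamard's inequality, it contains an integer vector with entries at most $n^{n/2}$ in absolute value. □

### 4.1 Atoms

For $0<p\le1/2$, let $\xi_p$ equal $1/p$ with probability $p$, and $-1/(1-p)$ otherwise. Then $H_{\xi_p}(q)=\min\{q/p,(1-q)/(1-p)\}$. For $y\ge0$, it follows that
$$\min\{qy/p,\ (1-q)y\}\ \le\ H_{y\xi_p}(q)\ \le\ 2\min\{qy/p,\ (1-q)y\}. \tag{4}$$
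For $y<0$, the same bounds hold with $|y|$ in place of $y$, and with $q$ and $1-q$ interchanged in the minima.

An *atom* is a pair $(u,p)$ with $u$ elementary and $0<p\le1/2$, together with a chosen size $w$ of $u$. It is *admissible* if $(u's)\xi_p\preceq Y's$ for all $s$.

We generate one admissible atom for each portfolio $s$ and each breakpoint $q\in(0,1)$ of $H_s$. Take $\zeta$ attaining $H_s(q)$, and replace it by $1-\zeta$ if $q>1/2$. Set $p=\mathbb E\zeta$ and $x=\mathbb E(\zeta Y)$. For every portfolio $t$,
$$-H_t(1-p)\le x't\le H_t(p).$$
Concavity of $H_t$ then gives $(x't)\xi_p\preceq Y't$. Moreover, $H_{(x's)\xi_p}(q)=H_s(q)$. Choose a summand $u$ from Lemma 3 with $|u's|\ge|x's|/n$. Then $(u,p)$ is admissible, and
$$H_s(q)\le n\,H_{(u's)\xi_p}(q). \tag{5}$$
We call these finitely many atoms the *basic atoms of $s$*.

An atom $(\bar u,\bar p)$ *$c$-covers* $(u,p)$ *at $s$* if $\bar u's$ and $u's$ have the same sign, and
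$$|u's|\le c\,|\bar u's|,\qquad |u's|/p\le c\,|\bar u's|/\bar p.$$
A family of atoms is *$T$-sparse* if every dyadic interval $[2^i,2^{i+1})$ contains $w$ for at most $T$ atoms, and contains $w/p$ for at most $T$ atoms.

**Lemma 4** *Let $\mathcal A$ be a finite $T$-sparse family of admissible atoms. Suppose that, for every $s$, each basic atom of $s$ is $c$-covered at $s$ by a member of $\mathcal A$. Then*
$$\tilde f=\mu-2cn\sum_{(u,p)\in\mathcal A}u\,\xi_p,$$
*with an independent factor for each atom, satisfies (3) with $D=16cnT(2\log_2\Delta+5)$.*

Proof. Fix $s$, and let $W=\sum_{\mathcal A}(u's)\xi_p$. Each summand is a conditional expectation of $W$. By (4), (5) and the covering assumption, $H_s(q)\le2cnH_W(q)$ at every breakpoint of $H_s$. Since $H_W$ is concave, this holds for all $q$, which proves the left side of (3).

For the right side, let $R=T(2\log_2\Delta+5)$. Suppose that positive numbers $y_j$ lie within a factor $\Delta$ of numbers $v_j$, and that each dyadic interval contains at most $T$ of the $v_j$. We claim that
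$$\sum_jy_j\le R\,y^*,\qquad\text{where } y^*=\max_jy_j. \tag{6}$$
All $v_j$ are at most $y^*\Delta$. Those above $y^*/\Delta$ occupy at most $2\log_2\Delta+2$ dyadic intervals, and each corresponding $y_j$ is at most $y^*$. The other $v_j$ sum to at most $3Ty^*/\Delta$, so their $y_j$ sum to at most $3Ty^*$. This proves (6).

Fix $q\in(0,1)$. Divide the atoms with $u's\ne0$ into four groups, according to the sign of $u's$ and the term that attains the minimum in (4). By admissibility, each of these minima is at most $H_s(q)$. Within a group, the minima are a common multiple of either $|u's|$ or $|u's|/p$. By (6), they sum to at most $RH_s(q)$. Subadditivity and (4) now give $H_W(q)\le8RH_s(q)$. □

### 4.2 Selection of atoms

For small skewness ratios, we let one atom serve many portfolios. The determinant argument below is familiar from online row sampling (Cohen et al. 2016).

**Lemma 5** *There is $T_0=O(n^2\log n)$ with the following property. Let $v_1,\dots,v_N$ be elementary vectors whose $\ell_1$-norms lie in one dyadic interval. We can keep at most $T_0$ of them so that, whenever $v_i's\ne0$, some kept $v_j$ with $j\le i$ has $|v_i's|\le\sqrt{2T_0}\,|v_j's|$.*

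Proof. Scale the interval to $[1,2)$, and let $\gamma=1/(2n\Delta^2)$. Start with $Q=\gamma I$ and scan the vectors in order. If $v_i'Q^{-1}v_i>1$, keep $v_i$ and add $v_iv_i'$ to $Q$. This at least doubles $\det Q$.

After $T$ vectors are kept, the trace of $Q$ is at most $n\gamma+4T$. The arithmetic-geometric mean inequality gives $2^T\le(1+8T\Delta^2)^n$. Hence $T\le T_0$ for some $T_0=O(n^2\log n)$.

A kept vector serves for itself. If $v_i$ is discarded, then the Cauchy–Schwarz inequality gives
$$(v_i's)^2\le s'Qs\le n\gamma+\sum_{j<i,\ j\text{ kept}}(v_j's)^2.$$
If $v_i's\ne0$, then $(v_i's)^2\ge\Delta^{-2}=2n\gamma$. The last sum is therefore at least $(v_i's)^2/2$, and its largest term supplies $j$. □

Proof of Theorem 2. For the first bound, treat each portfolio $s$ and each sign of $u's$ separately, and give the basic atoms of $s$ the sizes $w=|u's|$. In each dyadic interval of $w$, keep one atom with smallest $p$. Among these, in each dyadic interval of $w/p$, keep one with largest $p$. In each pass, a discarded atom is 2-covered at $s$ by a kept one. Lemma 4 applies to the union of the kept atoms, with $c=4$ and $T=2^{n+1}$.

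For the second bound, pool all basic atoms, and use $w=\|u\|_1$. In each dyadic interval of $w$, apply Lemma 5 to the vectors $u$ in nondecreasing order of $p$. Among the survivors, in each dyadic interval of $w/p$, apply it to the vectors $u/p$ in nonincreasing order of $p$. These orders ensure that each pass loses at most a factor $\sqrt{2T_0}$ in both $|u's|$ and $|u's|/p$. The resulting family is $T_0$-sparse, and it $2T_0$-covers every basic atom, except possibly for the sign.

To correct the sign, add $(-u/\kappa,p)$, with size $w/\kappa$, for each kept atom. It is admissible, because $-(u's)\xi_p\preceq-Y's\preceq\kappa Y's$. Lemma 4 now applies with $c=2\kappa T_0$ and $T=3T_0$, giving $D=O(\kappa n^6\log^3n)$.

In both cases, (3) implies (1), since exponential functions are convex. □

## 5 Targets of Bounded Level

We now restrict the level $\alpha\delta$. For orientation, a normal return whose target is $k$ standard deviations below its mean has $\delta\rho_\tau=2k^2$.

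Let $D(L)$ be the infimum of all $D$ such that every scenario model, with any number of projects, has a safe factor model of distortion $D$ up to level $L$. Define $D_{\rm sym}(L)$ in the same way for symmetric scenario models.

**Theorem 3** *For $0<L<\infty$,*
$$\frac{\operatorname{arcosh}(e^L)}{\operatorname{arcosh}(1+L)}=D_{\rm sym}(L)\le D(L)\le\frac{L}{\ln(1+L)}.$$
*In particular, both $D_{\rm sym}(L)$ and $D(L)$ are $(1+o(1))L/\ln L$ as $L\to\infty$.*

| Level $L$ | $D_{\rm sym}(L)$ | Upper bound on $D(L)$ |
|---|---|---|
| 2 | 1.53 | 1.82 |
| 8 | 3.01 | 3.64 |
| 18 | 5.14 | 6.11 |

Table 1: Rounded Values from Theorem 3.

### 5.1 Upper bounds

We use one factor per scenario. Let scenario $\omega$ have probability $p_\omega$ and deviation $Y_\omega$, and write $G_s(\alpha)=e^{\Lambda_s(\alpha)}-1$.

**Lemma 6** *Let $N\ge4$ be an integer and $\theta=1-3/N$. Let the $\tilde z_\omega$ be independent and binomial with parameters $N$ and $p_\omega/N$. Then $\tilde f=\mu-\theta^{-1}\sum_\omega Y_\omega\tilde z_\omega$ is safe, and $\Phi_s(\theta\beta)\le G_s(\beta)$ for all $s$ and $\beta>0$.*

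Proof. Let $V=Y's$, $x_\omega=p_\omega(e^{\beta V_\omega}-1)$, and $G=G_s(\beta)=\sum_\omega x_\omega$. Then
$$e^{\Phi_s(\theta\beta)}=\prod_\omega(1+x_\omega/N)^N\le e^G.$$

For safety, let $X_\pm=\sum_\omega(\pm x_\omega)^+$. Then $G=X_+-X_-$ and $X_-\le1$. For $v\le0$, comparison of derivatives gives $(1-e^v)^2\le2(e^v-1-v)$. Since $\mathbb EV=0$, it follows that
$$X_-^2\le\mathbb E\big((1-e^{\beta V})^+\big)^2\le2G.$$
Thus $X_+X_-=GX_-+X_-^2\le3G$, and
$$e^{\Phi_s(\theta\beta)}\ge\Big[\Big(1+\frac{X_+}N\Big)\Big(1-\frac{X_-}N\Big)\Big]^N\ge\Big(1+\frac{\theta G}N\Big)^N\ge1+\theta G\ge e^{\Lambda_s(\theta\beta)}.$$
The last step uses the convexity of $G_s$ and $G_s(0)=0$. □

Proof of the upper bounds in Theorem 3. Since $\theta$ can be arbitrarily close to one, it suffices to show that the claimed value $D$ satisfies $G_s(\alpha/D)\le\lambda$ whenever $\lambda=\Lambda_s(\alpha)\le L$. This is trivial for $\lambda=0$.

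For $D=L/\ln(1+L)$, convexity gives $\Lambda_s(\alpha/D)\le\lambda/D$. Concavity of the logarithm gives $\lambda/D\le\ln(1+\lambda)$, as required.

For symmetric returns, let $a(\lambda)=\operatorname{arcosh}(e^\lambda)$, $b(\lambda)=\operatorname{arcosh}(1+\lambda)$, and $D=a(L)/b(L)\ge1$. The ratio $a/b$ increases with $\lambda$, because $\lambda/a^2=(\ln\cosh a)/a^2$ decreases and $\lambda/b^2=(\cosh b-1)/b^2$ increases.

The function $x\mapsto\cosh(D\operatorname{arcosh}x)$ is convex on $[1,\infty)$, since its derivative at $\cosh u$ is $D\sinh(Du)/\sinh u$, which is nondecreasing in $u$. By symmetry and Jensen's inequality,
$$e^\lambda=\mathbb E\cosh(\alpha Y's)\ge\cosh\big(D\operatorname{arcosh}(1+G_s(\alpha/D))\big).$$
Therefore $\operatorname{arcosh}(1+G_s(\alpha/D))\le a(\lambda)/D\le b(\lambda)$, as required. □

### 5.2 Lower bounds

**Example 2** There are $n=2m$ projects, arranged in pairs $i^+,i^-$. One pair is drawn uniformly. A fair coin decides which of its two projects returns $1$ and which returns $-1$. All other projects return zero.

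This model is symmetric. A complete pair is riskless, and a single project has
$$\Lambda(\alpha)=\ln\big(1+(\cosh\alpha-1)/m\big). \tag{7}$$
A vector $y\in\{-1,1\}^m$ denotes the portfolio that takes $i^+$ if $y_i=1$, and $i^-$ otherwise. It has $\Lambda_y(\alpha)=\ln\cosh\alpha$.

**Lemma 7** *Consider a safe factor model for Example 2 with finite distortion up to some level. Without changing $\Phi$, we may assume that every law in every $\mathbb F_k$ has mean zero, and that $i^+$ and $i^-$ have opposite loadings $a_{ki}$ and $-a_{ki}$. The function*
$$\psi_k(v)=\tfrac12\big(e^{\varphi_k(\sqrt v)}+e^{\varphi_k(-\sqrt v)}\big)-1,\qquad v\ge0,$$
*is then convex and nondecreasing, with $\psi_k(0)=0$.*

Proof. By (1) and Lemma 1(a), $\varphi_k(\alpha a_k's)=0$ for each complete pair $s$ and all $\alpha>0$. Suppose that $a_k\ne0$ has no entries of opposite sign. Then some pair has $a_k's\ne0$, so $\varphi_k$ vanishes on the half-line containing all portfolio loadings. Such a factor can be dropped from the sum in Lemma 1(a), as can one with $a_k=0$.

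By Lemma 1(b), each remaining family has a common mean, which we subtract. We also drop factors that are then identically zero. The others have $\varphi_k(u)>0$ for $u\ne0$, so their loadings on each pair sum to zero.

By Taylor's formula, $e^{\varphi_k(u)}-1=u^2\chi(u)$, where
$$\chi(u)=\sup_{\mathbb F_k}\mathbb E\int_0^1(1-t)\,\tilde z_k^2\,e^{tu\tilde z_k}\,dt$$
is nonnegative and convex. Its even part $\bar\chi$ is convex, and hence nondecreasing on $[0,\infty)$. Thus $\psi_k(v)=v\bar\chi(\sqrt v)$ has the nonnegative, nondecreasing right derivative $\bar\chi(\sqrt v)+\frac12\sqrt v\,\bar\chi'_+(\sqrt v)$. □

Proof of the lower bound in Theorem 3. Let $a=\operatorname{arcosh}(e^L)$. Suppose that, for every $m$, Example 2 has a safe model of distortion $D$ up to level $L$. Put $b=a/D$. We show that $\cosh b-1\le L$, which is the required bound.

Apply Lemma 7, and write $c_{ki}=b\,a_{ki}$ and $S_k=\sum_ic_{ki}y_i$. Since $\Lambda_y(a)=L$, condition (1) gives
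$$\sum_k\varphi_k(S_k)\le L\quad\text{for all }y\in\{-1,1\}^m. \tag{8}$$
Now draw $y$ uniformly. Then $S_k$ is symmetric, with $\mathbb ES_k^2=\sigma_k^2:=\sum_ic_{ki}^2$ and $\mathbb ES_k^4\le3\sigma_k^4$. Since $\varphi_k\ge0$, we have $\varphi_k(u)+\varphi_k(-u)\ge\ln(1+2\psi_k(u^2))$. Hence
$$\mathbb E\varphi_k(S_k)\ge\tfrac12\,\mathbb E\ln\big(1+2\psi_k(S_k^2)\big). \tag{9}$$

Fix $\eta\in(0,1)$, and let $E_k$ be the event $\psi_k(S_k^2)\le\eta$. Call factor $k$ *light* if $E_k$ fails with probability at most $\eta^2/3$, and *heavy* otherwise. By (8) and (9), the number of heavy factors is at most
$$K_0=\frac{6L}{\eta^2\ln(1+2\eta)},$$
which does not depend on $m$.

For a light factor, the Cauchy–Schwarz inequality gives $\mathbb E(S_k^2\mathbf 1_{E_k})\ge(1-\eta)\sigma_k^2$. Also, $\frac12\ln(1+2x)\ge(1-\eta)x$ for $0\le x\le\eta$. Using (9), Jensen's inequality and the superadditivity of $\psi_k$, we obtain
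$$\mathbb E\varphi_k(S_k)\ge(1-\eta)\,\mathbb E\psi_k(S_k^2\mathbf 1_{E_k})\ge(1-\eta)\sum_i\psi_k\big((1-\eta)c_{ki}^2\big). \tag{10}$$

For a heavy factor, let $A_k=\sum_i|c_{ki}|>0$. Both $A_k$ and $-A_k$ are values of $S_k$, so (8) gives $\psi_k(A_k^2)\le e^L$. By convexity, $\psi_k(c_{ki}^2)\le e^L(c_{ki}/A_k)^2$.

Discard each index $i$ with $|c_{ki}|>A_km^{-2/3}$ for some heavy $k$. At most $K_0m^{2/3}$ indices are discarded. For every remaining $i$,
$$\sum_{k\text{ heavy}}\psi_k\big((1-\eta)c_{ki}^2\big)\le K_0e^Lm^{-4/3}. \tag{11}$$

Finally, let $\beta=b\sqrt{1-\eta}$. Apply safety to the single projects $i^+$ and $i^-$ at $\beta$, and average. Since $e^x-1\ge x$, equation (7) gives
$$\sum_k\psi_k\big((1-\eta)c_{ki}^2\big)\ge\ln\big(1+(\cosh\beta-1)/m\big). \tag{12}$$
Take expectations in (8), and use (10)–(12). For large $m$,
$$L\ge(1-\eta)\big(m-K_0m^{2/3}\big)\Big[\ln\Big(1+\frac{\cosh\beta-1}m\Big)-K_0e^Lm^{-4/3}\Big].$$
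Letting $m\to\infty$ and then $\eta\downarrow0$ yields $L\ge\cosh b-1$. □

The same example shows that Theorem 2 needs a polynomial factor in $n$ even when $\kappa=1$.

**Theorem 4** *With unrestricted targets, every safe factor model for Example 2 has distortion at least $n/(4\sqrt{\ln n})$.*

Proof. Suppose the distortion $D$ is finite, and apply Lemma 7. At $\alpha=2\ln n$, the value in (7) is at least $\ln n$. Safety and the bound $\varphi_k(u)\le w_k^2u^2/8$ give $\sum_k(w_ka_{ki})^2\ge2/\ln n$ for every $i$.

Letting $\alpha\to\infty$ in (1) gives, for all $y\in\{-1,1\}^m$,
$$\sum_kw_k\Big|\sum_ia_{ki}y_i\Big|=\hat h(y)+\hat h(-y)\le2D.$$
Hence $\sum_i|\sum_k\epsilon_kw_ka_{ki}|\le2D$ for all signs $\epsilon_k$. Average over independent uniform signs, and use Khintchine's inequality $\mathbb E|\sum_k\epsilon_kx_k|\ge\|x\|_2/\sqrt2$ (Szarek 1976). We obtain $m/\sqrt{\ln n}\le2D$. □

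**Remark 2** Our lower bounds concern one model that serves a range of targets. Suppose instead that $\tau$ is fixed, every feasible portfolio has $\ell\ge1$ projects, and unbounded factors are allowed. Take independent Poisson factors $\tilde z_\omega$ with means $p_\omega$, and let
$$\tilde f=(\tau/\ell)\mathbf 1+\sum_\omega\big(r_\omega-(\tau/\ell)\mathbf 1\big)\tilde z_\omega.$$
Then $\ln\mathbb Ee^{-\alpha(\tilde f's-\tau)}=\mathbb Ee^{-\alpha(\tilde r's-\tau)}-1$ for every feasible $s$. The satisficing measure at that one target is therefore reproduced exactly.

## 6 Concluding Remarks

We have measured how well the independent factor model of Hall et al. can represent general dependence among project returns. The results have three implications for its use. First, adding factors or ambiguity does not overcome the limits of independence, since one shared crisis event can force exponential distortion. Second, exponential distortion requires both extreme skewness and targets of very high level. Third, for targets of bounded level, one nearly Poisson factor per scenario approaches the best possible worst-case guarantee. It does so exactly for symmetric returns, and asymptotically in the level for general returns.

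Several questions remain open. For symmetric returns and unrestricted targets, our bounds place the exponent of $n$ between 1 and 6. The exact value of $D(L)$ is unknown. The construction in Section 4 examines every portfolio, and an efficient version would be useful. Finally, we do not know whether artificial project interactions in the approximating model can reduce its distortion.
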